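# Eight Subjects Suffice and Seven Do Not: Partially Separable Functional DAGs with a Known Basis and Unknown Noise Laws

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under causal partial separability, multivariate functional data split into infinitely many independent spectral blocks, each a scalar additive noise model (ANM) on a common directed acyclic graph (DAG). Existing guarantees let the number $n$ of subjects tend to infinity. We show that $n$ can stay fixed, and we find its exact threshold. Suppose that the basis and the order of magnitude of each block are known, that the block densities are uniformly regular and have exponential moments, and that every graph missing a true edge has a nonvanishing average misfit. Then **eight** fully observed subjects determine the DAG with probability one, although the mechanisms and noise laws are unknown and may differ in every block. With **seven** subjects, every estimator errs with probability at least one half on some two-node model of this class.

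We also obtain the sample complexity for Gaussian noise, bounded $C^r$ mechanisms, and $p$ nodes with Markov blankets of size at most $d$. If every edge has root-mean-square nonlinearity at least $\delta$ over $L$ blocks, then $n\ge 8$ subjects suffice once $n\gtrsim\delta^{-2-\varepsilon}(\sqrt{\log p/L}+\log p/L)$, where $\varepsilon=16(d+1)/r$. This rate is minimax optimal up to the factor $\delta^{-\varepsilon}$. In this Gaussian setting, eight subjects also suffice with an unknown basis as $p\to\infty$, under eigengap and weak dependence conditions.

## 1 INTRODUCTION

A functional study often records a great deal about very few subjects. An imaging experiment may follow thousands of regions at high resolution in a dozen people. Consistency theory for functional causal discovery, however, draws its accuracy from a growing number of subjects (Lee & Li, 2022; Li & Tan, 2026).

Anonymous (2027) introduced *Causal Partial Separability* (CPS). The scores of the curves in a shared basis form independent blocks, and each block follows its own nonlinear ANM with a common causal ordering. Their estimator fits every mechanism in the first $L$ blocks. Its sufficient condition is $n\gg L^{2\eta+6}\log(pL)$, where $\eta$ is an eigengap exponent, so each added block raises the required number of subjects.

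The model suggests that the opposite could hold. Every block obeys the same graph, so one subject carries infinitely many independent pieces of evidence about it. The obstacle is that each block also brings new unknown functions. With $n$ fixed, no mechanism, noise law or residual can be estimated consistently. Pooling the blocks does not help directly, because a mixture of ANMs is in general not an ANM.

We remove the unknown functions algebraically. The ANMs on a given DAG are exactly the zeros of a family of polynomials of degree at most four in the density. Their squares have degree at most eight, so their average over blocks can be estimated from eight subjects. Being nonnegative, they cannot cancel between blocks. Our contributions are as follows.

- **An exact threshold.** For a known basis and scale, regular block laws and a nonvanishing average misfit of wrong graphs, eight subjects recover the DAG almost surely (Theorem 1) and seven do not (Theorem 2). The noise need not be Gaussian, and the mechanisms need not be additive over parents.
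- **Near-minimax rates.** For Gaussian noise, smooth bounded mechanisms and sparse graphs, we give an estimator and a nearly matching lower bound (Theorems 3 and 5). When $L\ge\log p$, the effective sample size is $n\sqrt L$. For infinitely smooth mechanisms whose nonlinearity decays like $\ell^{-\gamma}$, recovery from finitely many subjects has critical exponent $\gamma=1/4$ (Corollary 1).
- **An unknown basis.** In the Gaussian setting, with eigengaps and many weakly dependent nodes, the same eight subjects also supply the basis (Theorem 4).

## 2 RELATED WORK

**Functional causal discovery.** Partial separability is due to Zapata et al. (2022), and its causal form to Anonymous (2027). Other methods use nonlinear regression operators (Lee & Li, 2022), non-Gaussianity (Yang et al., 2024), or conditional covariance norms (Li & Tan, 2026). Their results concern the population law or $n\to\infty$. Delaigle & Hall (2012) showed, for classification, that infinite dimension can drive an error probability to zero.

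**Scalar ANMs.** Identifiability from a known distribution is well understood (Shimizu et al., 2006; Hoyer et al., 2008; Peters et al., 2014). Theorem 1 transfers such results to eight samples per block. Our Gaussian statistic is a finite-difference, denominator-free form of the leaf criterion of Rolland et al. (2022). Montagna et al. (2023) also read parents from derivatives of the log-density. Our neighborhood search follows the pattern of Bresler et al. (2013).

**Many small environments.** Blocks can be viewed as environments, which gives an incidental parameter problem (Neyman & Scott, 1948). Guo et al. (2023) identify a DAG from two samples per environment when its mechanisms are drawn independently of one another; see also Reizinger et al. (2024). Montagna & Locatello (2026) use invariant mechanisms and the full law of each environment. Chen et al. (2021) treat linear Gaussian DAGs with a shared ordering and require $n\gtrsim\log L+d\log p$. Vandermeulen & Scott (2019) show that an arbitrary $m$-component mixture needs $2m-1$ samples per group, so no fixed $n$ identifies general mixtures.

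We assume neither independent nor invariant mechanisms, and we recover the graph without recovering the mixture. Two classical devices enter the proof. A squared polynomial certifies the support of a measure, and repeated measurements give functional equations for characteristic functions (Kotlarski, 1967). To our knowledge, the threshold of eight and the rates below are new.

## 3 CAUSAL PARTIAL SEPARABILITY WITH FINITELY MANY SUBJECTS

Let $\mathcal V=\{1,\dots,p\}$ with $p\ge2$. The law of a vector $Z\in\mathbb R^p$ is an *ANM on the DAG* $\mathcal G$ if
$$Z_j=F_j(Z_{\mathrm{PA}_{\mathcal G}(j)})+\epsilon_j,\qquad j\in\mathcal V,$$
for Borel functions $F_j$ and mutually independent $\epsilon_j$. A function $F_j$ may ignore some of its arguments.

**Definition 1.** *Let $\{\phi_\ell\}$ be an orthonormal basis of $L^2(\mathcal T)$ and let $s_\ell>0$. A random element $\mathbf X=(X_1,\dots,X_p)$ of $L^2(\mathcal T)^p$ is a CPS model on $\mathcal G_0$ if*
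$$X_j=\sum_{\ell\ge1}s_\ell Z_{j\ell}\,\phi_\ell,$$
*where the blocks $(Z_{j\ell})_{j\in\mathcal V}$ are independent across $\ell$ and each block law $P_\ell$ is an ANM on $\mathcal G_0$.*

This is the model of Anonymous (2027) without its requirements of additivity and Gaussian noise. We observe $n$ independent copies of $\mathbf X$, called subjects, without measurement error. Except in Section 4.3, $\phi_\ell$ and $s_\ell$ are known, so the scores $Z_{ij\ell}$ of each subject $i$ are available. The constants $s_\ell$ fix only the order of magnitude of a block, and no variance is assumed known.

**Assumption 1 (regularity).** *There is a finite $K$ such that every block law satisfies the following.*

1. *$\mathbb E e^{c\|Z\|}<\infty$ for some $c>0$, which may depend on the block.*
2. *Every marginal $Z_B$ has a continuous density $q_B\le K$.*
3. *For $j\notin W\neq\emptyset$, $\int|q_{W\cup j}(z,y)-q_{W\cup j}(z',y)|\,dy\le K\|z-z'\|$.*

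Fix a topological ordering for each DAG $\mathcal G$. For a node $j$ with predecessor set $W\ne\emptyset$, put
$$\Phi(z,u)=\int e^{\mathrm iuy}q_{W\cup j}(z,y)\,dy.$$
For $z,z'\in\mathbb R^W$, let $z''$ agree with $z$ on $\mathrm{PA}_{\mathcal G}(j)$ and with $z'$ elsewhere. Define
$$\begin{aligned}
Q_j&=\Phi(z,u)\Phi(z,v)\Phi(z',u+v)\Phi(z',0)-\Phi(z',u)\Phi(z',v)\Phi(z,u+v)\Phi(z,0),\\
Q'_j&=\Phi(z,u)\Phi(z'',0)-\Phi(z'',u)\Phi(z,0).
\end{aligned}\tag{1}$$
With $\Gamma$ the standard Gaussian measure on $(z,z',u,v)$, the *misfit* of $\mathcal G$ and its average over blocks are
$$\Delta(P,\mathcal G)=\sum_j\int\big(|Q_j|^2+|Q_j'|^2\big)\,d\Gamma,\qquad \mathcal S_L(\mathcal G)=\frac1L\sum_{\ell\le L}\Delta(P_\ell,\mathcal G).$$
The first node of the ordering contributes zero.

**Lemma 1.** *A law $P$ satisfying the conditions of Assumption 1 is an ANM on $\mathcal G$ if and only if $\Delta(P,\mathcal G)=0$.*

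The proof is in Appendix A.1.

**Assumption 2 (persistence).** *$\liminf_L\mathcal S_L(\mathcal G)>0$ for every DAG $\mathcal G$ that lacks a directed edge of $\mathcal G_0$.*

**Remark 1.** Suppose that the $P_\ell$ are drawn independently from any distribution on ANMs on $\mathcal G_0$ that satisfy Assumption 1 with a common $K$. The mechanisms and noise laws within a block may then be arbitrarily dependent. By the strong law, $\mathcal S_L(\mathcal G)\to\mathbb E\Delta(P_1,\mathcal G)$. By Lemma 1, Assumption 2 is therefore almost surely equivalent to ordinary identifiability: every DAG on which all blocks are ANMs contains $\mathcal G_0$. In this setting it is the condition that infinitely many subjects would need.

To estimate the misfit, take $L\ge3$ and $h=1/\log L$, and set
$$\hat\Phi_{i\ell}(z,u)=h^{-|W|}\,\mathbf 1\{\|Z_{iW\ell}-z\|_\infty\le h/2\}\,e^{\mathrm iuZ_{ij\ell}}.$$
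Form $\hat Q^{(1)}_{j\ell}$ and $\hat Q'^{(1)}_{j\ell}$ by replacing the $i$-th factor of each product in Equation 1 with $\hat\Phi_{i\ell}$. Form $\hat Q^{(2)}_{j\ell}$ and $\hat Q'^{(2)}_{j\ell}$ in the same way with $\hat\Phi_{i+4,\ell}$. Put
$$\hat{\mathcal S}_L(\mathcal G)=\frac1L\sum_{\ell\le L}\sum_j\mathrm{Re}\int\Big(\hat Q^{(1)}_{j\ell}\overline{\hat Q^{(2)}_{j\ell}}+\hat Q'^{(1)}_{j\ell}\overline{\hat Q'^{(2)}_{j\ell}}\Big)d\Gamma.\tag{2}$$
Let $\hat{\mathcal G}_L$ have the fewest edges among the DAGs with $\hat{\mathcal S}_L(\mathcal G)\le\sqrt h$, and let it be empty if there is none. This estimator does not use $K$.

**Theorem 1 (eight suffice).** *Let $n=8$. In every CPS model with known $\phi_\ell$ and $s_\ell$ that satisfies Assumptions 1 and 2, almost surely $\hat{\mathcal G}_L=\mathcal G_0$ for all sufficiently large $L$.*

**Theorem 2 (seven do not).** *Let $n\le7$, $p=2$ and $s_\ell=1/\ell$, with a known basis. For every estimator based on the complete curves, there is a CPS model satisfying Assumptions 1 and 2, with graph $1\to2$ or $2\to1$, on which it errs with probability at least $1/2$. The models can be chosen with a common $K$, with $C^\infty$ mechanisms, and with compactly supported $C^\infty$ noise densities.*

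The proofs are in Appendices A.2 and A.3. They use only the array of scores. Hence, under Assumptions 1 and 2, eight is also the exact number of samples per environment needed to learn an ANM graph from infinitely many environments.

## 4 FUNCTIONAL DAG LEARNING WITH GAUSSIAN NOISE

We now specialize to Gaussian noise and allow many nodes and weak signals. Fix $K,R\ge1$ and integers $d,r\ge1$. Constants in this section depend only on $(K,R,d,r)$. The Markov blanket of a node consists of its parents, its children, and the other parents of its children.

**Assumption 3.** *Every Markov blanket in $\mathcal G_0$ has at most $d$ nodes. The noise of node $j$ in block $\ell$ is $N(0,\sigma_{j\ell}^2)$ with $K^{-1}\le\sigma_{j\ell}\le K$. Each mechanism $F_{j\ell}$ is $C^r$, and its partial derivatives of orders $0,\dots,r$ are bounded by $K$ in absolute value.*

A ball in the RKHS of a Gaussian kernel, a mechanism class used by Anonymous (2027), satisfies such derivative bounds for every $r$. We measure the nonlinearity of an edge $k\to j$ in block $\ell$ by
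$$\delta_{kj\ell}^2=\mathbb E\big[F_{j\ell}(z+t\mathbf e_k)-2F_{j\ell}(z)+F_{j\ell}(z-t\mathbf e_k)\big]^2,$$
where $t$ and the coordinates of $z$ are independent and uniform on $[-R,R]$.

**Assumption 4.** *For the given $L$ and $\delta\in(0,1]$, every edge $k\to j$ of $\mathcal G_0$ satisfies $L^{-1}\sum_{\ell\le L}\delta_{kj\ell}^2\ge\delta^2$.*

An edge may thus be absent from most blocks.

### 4.1 A BLOCKWISE STATISTIC

Let $D=2d+2$. Consider distinct nodes $k,j$ in a set $B$ with $|B|\le D$. Write $q$ for the density of $Z_B$ in block $\ell$, and put $z^*=z+\mathbf e_j$. Define
$$\Psi_\ell(z,t)=q(z+t\mathbf e_k)\,q(z-t\mathbf e_k)\,q(z^*)\,q(z^*)-q(z^*+t\mathbf e_k)\,q(z^*-t\mathbf e_k)\,q(z)\,q(z).\tag{3}$$
Norms and inner products refer to the uniform distribution of $(z,t)$ on $[-R,R]^{|B|+1}$. A set of nodes is *ancestral* if it contains the parents of all its members.

**Lemma 2.** *Under Assumption 3 there is $c_0>0$ with the following property. Let $W$ be ancestral, and let $B\subseteq W$, with $|B|\le D$, contain $k$, $j$ and the Markov blanket of $k$ in the subgraph induced by $W$.*

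*(a) If $k$ has no child in $W$, then $\Psi_\ell\equiv0$.*

*(b) Suppose that $j$ is not a parent of any child of $k$ in $W$. Then $\|\Psi_\ell\|^2\ge c_0\delta^2_{kj\ell}$ if $k\to j$ is an edge, and $\Psi_\ell\equiv0$ otherwise.*

Take eight disjoint groups of $\lfloor n/8\rfloor$ subjects. From each group, compute a kernel density estimate of $q$ with bandwidth $h=c_1\delta^{1/r}$, where $c_1$ is a small constant. Use products of a fixed, compactly supported Lipschitz kernel whose moments of orders $1,\dots,r-1$ vanish.

Substitute groups 1–4 for the four factors of each product in Equation 3 to obtain $\hat\Psi^{(1)}_\ell$, and groups 5–8 to obtain $\hat\Psi_\ell^{(2)}$. Set
$$T(k,j,B)=\frac1L\sum_{\ell\le L}\big\langle\hat\Psi^{(1)}_\ell,\hat\Psi_\ell^{(2)}\big\rangle .$$

### 4.2 COMMON CAUSAL ORDERING AND EDGE SELECTION

For distinct $k,j\in W$, say that $k$ *acts on* $j$ in $W$ if
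$$\min_{A\subseteq W,\,|A|\le d}\ \max_{A'\subseteq W,\,|A'|\le d}\ T\big(k,j,A\cup A'\cup\{k,j\}\big)>\tfrac3{16}c_0\delta^2 .$$
Start from $W=\mathcal V$ and repeat the following until $W$ is empty.

1. Choose a node $s\in W$ that acts on no other node of $W$. Report failure if there is none.
2. Declare the nodes of $W$ that act on $s$ to be its parents.
3. Delete $s$ from $W$.

The procedure uses $\delta$ and the class constants. It evaluates at most $p^{2d+2}$ statistics and fits no regression.

**Theorem 3.** *Suppose that $\phi_\ell$ and $s_\ell$ are known and that Assumptions 3 and 4 hold. Let $\varepsilon=16(d+1)/r$ and $\alpha\in(0,1)$. There is a constant $C$ such that the procedure returns $\mathcal G_0$ with probability at least $1-\alpha$ whenever $n\ge8$ and*
$$n\ \ge\ C\,\delta^{-2-\varepsilon}\left(\sqrt{\frac{\log(p/\alpha)}{L}}+\frac{\log(p/\alpha)}{L}\right).\tag{4}$$

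In particular, eight subjects suffice once $L\gtrsim\delta^{-4-2\varepsilon}\log(p/\alpha)$. Lemma 2 and Theorem 3 are proved in Appendices A.4 and A.5.

### 4.3 AN UNKNOWN SHARED BASIS

Following Zapata et al. (2022), consider $\mathcal H=p^{-1}\sum_j\mathrm{Cov}(X_j)$. Its eigenfunctions are the $\phi_\ell$, which we index so that the eigenvalues $\lambda_\ell$ decrease. Since $\mathcal H$ is an average over nodes, two subjects can estimate it:
$$\hat{\mathcal H}=\frac1{2p}\sum_j(X_{1j}-X_{2j})\otimes(X_{1j}-X_{2j}).$$
Let $(\hat\lambda_\ell,\hat\phi_\ell)$ be its eigenpairs, and give each $\hat\phi_\ell$ an independent uniform sign. Run the procedure on the scores $\langle X_{ij},\hat\phi_\ell\rangle/\hat\lambda_\ell^{1/2}$.

**Theorem 4.** *Let $n=8$ and $p\to\infty$, with $L/\log p\to\infty$ and $L=p^{o(1)}$. Suppose that Assumptions 3 and 4 hold with $s_\ell=\lambda_\ell^{1/2}$ and fixed $(K,R,d,r,\delta)$. Suppose also that, for fixed $M,\eta,b>0$:*

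1. *$\sum_\ell\lambda_\ell\le M$ and $\min_{\ell\le L}(\lambda_\ell-\lambda_{\ell+1})\ge L^{-\eta}$;*
2. *at most $p^{2-b}$ ordered pairs of nodes have a common ancestor, where each node is its own ancestor.*

*Then the procedure returns $\mathcal G_0$ with probability tending to one, without knowledge of $\phi_\ell$ or $s_\ell$.*

The eigengap condition is that of Anonymous (2027). The second condition holds, for example, when all directed paths have length $o(\log p)$. The proof is in Appendix A.6.

## 5 OPTIMALITY OF THE RATE

**Theorem 5.** *There is $c>0$, depending only on $R$, with the following property. If $p\ge3$, $\delta\le c$ and*
$$n\le c\,\delta^{-2}\left(\sqrt{\frac{\log p}{L}}+\frac{\log p}{L}\right),$$
*then every estimator errs with probability at least $1/2$ on some model satisfying Assumptions 3 and 4. This holds even if the basis and all noise variances are known.*

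Thus Equation 4 has the correct dependence on $L$ and $p$, and its exponent of $\delta$ tends to the optimal one as $r\to\infty$.

**Corollary 1.** *Fix $p$ and $\gamma\ge0$. Consider the CPS models with known $\phi_\ell$ and $s_\ell$ that satisfy Assumption 3 and in which every edge has*
$$\liminf_{L\to\infty}\ L^{2\gamma-1}\sum_{\ell\le L}\delta^2_{kj\ell}>0 .$$

*(a) If $\gamma<1/(4+2\varepsilon)$, one estimator based on eight subjects is almost surely correct in every such model.*

*(b) If $\gamma>1/4$, no such estimator exists for any finite number of subjects.*

When derivatives of every order are uniformly bounded, $\varepsilon$ can be taken arbitrarily small, so the critical exponent is $1/4$. Both results are proved in Appendix A.7.

## 6 CONCLUSION

Under causal partial separability, spectral blocks can take the place of subjects. With a known basis and scale, regular block laws and persistent misfit, exactly eight subjects are needed. In sparse, smooth Gaussian models with $L\ge\log p$, blocks and subjects combine as $n\sqrt L$.

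The results assume noise-free curves and independent blocks, and we have not optimized constants or run experiments. The obstruction at seven uses compactly supported noise. We do not claim that eight is minimal in narrower classes, such as Gaussian noise, and we do not settle the boundary case $\gamma=1/4$.

## A PROOFS

### A.1 Proof of Lemma 1

By Assumption 1, $\Phi$ is jointly continuous and $K$-Lipschitz in $z$. Also $\Phi(z,0)=q_W(z)$ for every $z$, so $|\Phi|\le K$.

If $P$ is an ANM on $\mathcal G$, then for almost every $z$ and all $u$,
$$\Phi(z,u)=q_W(z)\,e^{\mathrm iuF_j(z_{\mathrm{PA}(j)})}\,\mathbb Ee^{\mathrm iu\epsilon_j}.$$
Substitution into Equation 1 gives $Q_j=Q_j'=0$ almost everywhere.

Conversely, let $\Delta(P,\mathcal G)=0$. By continuity, $Q_j$ and $Q'_j$ vanish everywhere. Let $\mathcal Z$ be the set of $z$ for which $q_W(z)>0$ and the conditional density $q_{W\cup j}(z,\cdot)/q_W(z)$ has an exponential moment. Then $Z_W\in\mathcal Z$ almost surely. For $z\in\mathcal Z$, let $\varphi_z$ and $m(z)$ be the characteristic function and the mean of that density.

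Fix $z,z'\in\mathcal Z$. Near zero, $\chi=\varphi_z/\varphi_{z'}$ is analytic, and $Q_j=0$ gives $\chi(u+v)=\chi(u)\chi(v)$. Differentiating at $v=0$ yields $\chi'=\mathrm i(m(z)-m(z'))\chi$. Hence, near zero,
$$e^{-\mathrm ium(z)}\varphi_z(u)=e^{-\mathrm ium(z')}\varphi_{z'}(u).$$
Both sides are analytic in a strip around $\mathbb R$, so they agree on $\mathbb R$. Therefore $\epsilon_j=Z_j-m(Z_W)$ is independent of $Z_W$.

The identity $Q'_j=0$ gives $\varphi_z=\varphi_{z'}$ whenever $z,z'\in\mathcal Z$ agree on $\mathrm{PA}(j)$. Thus $m(Z_W)=\mathbb E[Z_j\mid Z_{\mathrm{PA}(j)}]$ almost surely. For the first node, take $\epsilon_j=Z_j$. The noises preceding any node are functions of its predecessors, so all noises are mutually independent. ∎

### A.2 Proof of Theorem 1

The mean $\mathbb E\hat\Phi_{i\ell}(z,u)$ is the average of $\Phi(\cdot,u)$ over a cube of side $h$ centered at $z$. It is bounded by $K$ and lies within $K\sqrt p\,h$ of $\Phi(z,u)$. The factors of every monomial in Equation 2 come from distinct subjects, so their expectations multiply. Hence
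$$|\mathbb E\hat{\mathcal S}_L(\mathcal G)-\mathcal S_L(\mathcal G)|\le C(K,p)\,h .$$
The $L$ summands in Equation 2 are independent and bounded in absolute value by $8p\,h^{-8p}$. Hoeffding's inequality gives
$$\mathbb P\big\{|\hat{\mathcal S}_L(\mathcal G)-\mathbb E\hat{\mathcal S}_L(\mathcal G)|>h\big\}\le2\exp\!\big(-Lh^{16p+2}/(128p^2)\big).$$
This is summable in $L$. By the Borel–Cantelli lemma, almost surely $\hat{\mathcal S}_L(\mathcal G)=\mathcal S_L(\mathcal G)+O(h)$ for all of the finitely many DAGs.

If $\mathcal G\supseteq\mathcal G_0$, then $\mathcal S_L(\mathcal G)=0$ by Lemma 1. Otherwise $\liminf\mathcal S_L(\mathcal G)>0$. So for large $L$, exactly the supergraphs of $\mathcal G_0$ pass the threshold $\sqrt h$. The smallest of these is $\mathcal G_0$. ∎

### A.3 Proof of Theorem 2

We construct a prior on ANMs on $1\to2$ that gives positive mass to irreversible models, and whose seven-sample mixture is unchanged when the two nodes are swapped.

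A *type* is a triple $\vartheta=(a,b,g)$ with $a,b>0$ and $g=(g_0,g_1)\in\mathbb Z^2$. It defines two laws on $\mathbb Z$:

- $\mathsf B^0_\vartheta$ puts masses proportional to $1,a$ on $g_0,g_0+1$;
- $\mathsf B^1_\vartheta$ puts masses proportional to $1,b$ on $g_1,g_1+1$.

Call $\vartheta$ *balanced* if $a=b$. For $0\le m\le7$, put $k=7-m$ and $M^m_\vartheta=(\mathsf B^0_\vartheta)^{\otimes k}\otimes(\mathsf B^1_\vartheta)^{\otimes m}$.

**Lemma 3.** *There are a finite set $\Lambda\subset(0,\infty)$ with $|\Lambda|\ge8$ and constants $\beta>0$ and $0<c<C$ with the following property. Let $\Theta=\Lambda^2\times\mathbb Z^2$ and $\rho(\vartheta)=\rho(g)=e^{-\beta(|g_0|+|g_1|)}$. For each $0\le m\le7$ there is $\xi_m:\Theta\to\mathbb R$ such that*
$$\sum_{\vartheta\in\Theta}\xi_m(\vartheta)M^m_\vartheta=0,\qquad|\xi_m|\le C\rho,\qquad \xi_m\ge c\rho\ \text{ on unbalanced types}.$$

*Proof.* If $m\in\{0,7\}$, then $M^m_\vartheta$ depends on only one of $a$ and $b$. For any $\Lambda$ and $\beta$ we may take $\xi_m=\rho$ on unbalanced types and $\xi_m=(1-|\Lambda|)\rho$ on balanced ones.

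Let $1\le m\le6$. Let $\mathcal U$ be the space of real polynomials $f(a,b)=\sum_{i=0}^k\sum_{j=0}^mc_{ij}a^ib^j$ satisfying
$$c_{0j}=c_{kj}\ \text{ for all }j,\qquad c_{i0}=c_{im}\ \text{ for all }i.\tag{5}$$
Let $\mathcal U_0\subseteq\mathcal U$ consist of those that vanish on the diagonal $a=b$.

*Step 1: no nonzero $f\in\mathcal U$ is divisible by $(a-b)^2$.* By symmetry, assume $m\le3$. Suppose that such an $f$ exists. Each homogeneous part of $f$ is divisible by $(a-b)^2$, so its coefficients satisfy $\sum c_{ij}=\sum i\,c_{ij}=0$. Each nonzero part therefore has at least three terms.

Let $e$ be the lowest degree of a nonzero part. That part has no term with $i=k$ or $j=m$, since Equation 5 would then produce a term of lower degree. Three terms with $j<m\le3$ force $m=3$ and $k=4$. The terms have indices $(e,0)$, $(e-1,1)$ and $(e-2,2)$, with $e\in\{2,3\}$.

If $e=2$, then $c_{42}=c_{02}\ne0$. If $e=3$, then $c_{33}=c_{30}\neq0$. In both cases the part of degree six is nonzero. Its only possible indices are $(4,2)$ and $(3,3)$, so it has at most two terms, a contradiction.

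(This step fails for eight samples: at $k=m=4$, the polynomial $(a-b)^2(1+a^2b^2)$ satisfies Equation 5.)

*Step 2: positive weights.* By Step 1, a nonzero $f\in\mathcal U_0$ equals $(a-b)f_1$ with $f_1(a,a)\not\equiv0$. So $f$ takes both signs on $(0,\infty)^2$. The unit sphere of $\mathcal U_0$ is compact. Hence there is one finite $\Lambda$, with $|\Lambda|\ge8$, such that for every $1\le m\le 6$ each nonzero $f\in\mathcal U_0$ takes both signs on $\Lambda^2$.

The lemma of Stiemke (1915) states that a subspace of $\mathbb R^N$ containing no nonzero nonnegative vector is orthogonal to some strictly positive vector. Apply it to the restrictions of $\mathcal U_0$ to the off-diagonal points of $\Lambda^2$. We obtain $v_{ab}>0$ for $a\ne b$ with $\sum_{a\ne b}v_{ab}f(a,b)=0$ on $\mathcal U_0$.

The polynomial $f(a,a)$ has degree at most seven. So $\mathcal U_0$ is the common kernel in $\mathcal U$ of the evaluations at $(a,a)$, $a\in\Lambda$. On $\mathcal U$, the functional just found is therefore a linear combination of these evaluations. Hence there are real numbers $v_{aa}$ such that
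$$\sum_{a,b\in\Lambda}v_{ab}f(a,b)=0\qquad\text{for all }f\in\mathcal U.\tag{6}$$

*Step 3: translations.* Introduce variables $x_1,\dots,x_k,y_1,\dots,y_m$, and put $\mathsf x=\prod x_i$ and $\mathsf y=\prod y_j$. With $e_i$ the elementary symmetric polynomials, let
$$\Pi_{ab}=\prod_{i}(1+ax_i)\prod_j(1+by_j)=\sum_{i,j}a^ib^je_i(x)e_j(y).$$
The generating function of $M^m_\vartheta$ is $\mathsf x^{g_0}\mathsf y^{g_1}\Pi_{ab}/\big((1+a)^k(1+b)^m\big)$.

By Equation 6, the array $\big(\sum_{a,b} v_{ab}a^ib^j\big)_{ij}$ is orthogonal to every solution of Equation 5. It is thus a linear combination of the normal vectors of those constraints. Since $e_k(x)=\mathsf x$, $e_m(y)=\mathsf y$ and $e_0=1$, this means
$$\sum_{a,b} v_{ab}\Pi_{ab}=(\mathsf x-1)E'+(\mathsf y-1)E'',$$
where $E'$ is in the span of the $e_j(y)$ and $E''$ is in the span of the $e_i(x)$.

By Vandermonde's determinant, the $\Pi_{ab}$ with $a,b\in\Lambda$ span all products $e_i(x)e_j(y)$. Write $E'=\sum v'_{ab}\Pi_{ab}$ and $E''=\sum v''_{ab}\Pi_{ab}$. Then
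$$\sum_{a,b}\big[v_{ab}-(\mathsf x-1)v'_{ab}-(\mathsf y-1)v''_{ab}\big]\Pi_{ab}=0.$$
Multiply by $\sum_g\rho(g)\mathsf x^{g_0}\mathsf y^{g_1}$, which amounts to convolution with a finite measure. The coefficient attached to $\mathsf x^{g_0}\mathsf y^{g_1}\Pi_{ab}$ becomes
$$\rho(g)v_{ab}-\big[\rho(g_0-1,g_1)-\rho(g)\big]v'_{ab}-\big[\rho(g_0,g_1-1)-\rho(g)\big]v''_{ab}.$$
As $\beta\to0$, this equals $\rho(g)\big(v_{ab}+O(\beta)\big)$ uniformly in $g$. Define $\xi_m(a,b,g)$ as this coefficient times $(1+a)^k(1+b)^m$. A sufficiently small $\beta$, common to all $m$, gives the claim. ∎

*The block laws.* For $t\in(0,1)$ and types $\vartheta_1,\vartheta_2$, draw a label $I\sim\mathrm{Bernoulli}(t)$. Given $I$, draw independent $Y_j\sim\mathsf B^I_{\vartheta_j}$, and put
$$Z_j=Y_j+I/2+U_j,\qquad j=1,2.$$
Here $U_1,U_2$ are independent of each other and of everything else, with a fixed $C^\infty$ density supported in $[0,1/4]$.

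These laws are finite mixtures of translates of one smooth product density. They therefore satisfy Assumption 1 with a common $K$.

The fractional part of either $Z_j$ reveals $I$. So the conditional law of $Z_2$ given $Z_1$ is its conditional law given $I$. The two possible conditional laws are translates of each other exactly when $\vartheta_2$ is balanced. Hence the block is an ANM on $1\to2$ if and only if $\vartheta_2$ is balanced. In that case the mechanism can be taken smooth and periodic, and the noise densities are smooth and compactly supported. Likewise, the block is an ANM on $2\to1$ if and only if $\vartheta_1$ is balanced. The two nodes are never independent.

*The prior.* Let $\mu=2C\rho$ on balanced types and $\mu=0$ elsewhere, and put $\mu_m=\mu+\xi_m$. By Lemma 3,
$$\sum_\vartheta\mu_m(\vartheta)M^m_\vartheta=\sum_\vartheta\mu(\vartheta)M_\vartheta^m=:\bar M^m,\qquad w(\vartheta):=\Big(\frac{\mu_m(\vartheta)}{\rho(\vartheta)}\Big)_{m=0}^7\in[c,3C]^8.$$
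The matrix $A=\big(N^{-(m-\nu)^2}\big)_{0\le m,\nu\le7}$ tends to the identity as $N\to\infty$. Fix $N$ so large that $A^{-1}$ maps $[c,3C]^8$ into $(0,\infty)^8$.

Define $t_\nu$ by $t_\nu/(1-t_\nu)=N^{2\nu}$. Give the parameter $(t_\nu,\vartheta_1,\vartheta_2)$ the mass
$$\pi(\nu,\vartheta_1,\vartheta_2)=N^{-\nu^2}(1-t_\nu)^{-7}\,\big(A^{-1}w(\vartheta_1)\big)_\nu\ \rho(\vartheta_1)\,\mu(\vartheta_2).$$
The total mass is finite. The measure is supported on balanced $\vartheta_2$, and it gives positive mass to unbalanced $\vartheta_1$. Since $N^{2\nu m-\nu^2}=N^{m^2}A_{m\nu}$,
$$\sum_\nu t_\nu^m(1-t_\nu)^{7-m}\,\pi(\nu,\vartheta_1,\vartheta_2)=N^{m^2}\mu_m(\vartheta_1)\mu(\vartheta_2).\tag{7}$$

Draw a parameter from the normalized $\pi$, and then draw seven samples. Fix a pattern of labels with $m$ ones, and list the samples with label zero first. By Equation 7, the law of $\big((Y_{i1})_i,(Y_{i2})_i\big)$ on the event that this pattern occurs is proportional to $\bar M^m\otimes\bar M^m$. This measure is symmetric in the two nodes. Hence the law of the seven samples of $(Z_1,Z_2)$ is invariant under swapping the nodes.

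*Conclusion.* Draw the block laws independently from the normalized $\pi$. The shifts $g$ have exponential tails, so with $s_\ell=1/\ell$ the curves lie in $L^2$ almost surely. By Remark 1, almost every resulting model satisfies Assumptions 1 and 2 with graph $1\to2$.

The mirror image of this prior is supported on such models with graph $2\to1$. The two priors induce the same law for seven complete subjects. The average success probabilities of an estimator under the two priors therefore sum to at most one. So it errs with probability at least $1/2$ on some model of the class. ∎

### A.4 Proof of Lemma 2

Drop the index $\ell$, and let $\mathsf n_j$ be the $N(0,\sigma_j^2)$ density. We first prove that, for every $B$ with $|B|\le D$,
$$q_B\ge c\ \text{ on }[-2R,2R]^B,\qquad\text{all derivatives of $q_B$ of orders }0,\dots,r\text{ are bounded by }C.\tag{8}$$
Let $\tilde Z$ solve the structural equations outside $B$, with $\tilde Z_B$ held at $z$. Integrating the factorized joint density gives
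$$q_B(z)=\mathbb E\prod_{j\in B}\mathsf n_j\big(z_j-F_j(\tilde Z_{\mathrm{PA}(j)})\big).$$
Since $|F_j|\le K$, this proves the lower bound. It also gives $q_B\le K^{D}$.

Now differentiate the joint density at most $r$ times in coordinates of $B$. The result is the joint density times a polynomial of degree at most $r$, with bounded coefficients. Its variables are the residuals $z_j-F_j$ of the nodes of $B$ and their children, of which there are at most $D(d+1)$. The derivative is thus bounded by $C$ times the density of the model in which those noise variances are doubled. Integrate out the coordinates outside $B$ and apply the upper bound just proved to that model. Differentiation under the integral is valid because bounded mechanisms give Gaussian domination. This proves Equation 8.

Next let $W$ and $B$ be as in the lemma. The factors of $q_W$ that involve $z_k$ involve only coordinates in $B$. Hence $q_B$ is a positive function free of $z_k$, multiplied by
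$$\prod_{m=k\text{ or }m\text{ a child of }k\text{ in }W}\mathsf n_m\big(z_m-F_m(z_{\mathrm{PA}(m)})\big).$$
Write $\nabla_t^2f(z)=f(z+t\mathbf e_k)-2f(z)+f(z-t\mathbf e_k)$. The logarithm of the ratio of the two products in Equation 3 is
$$J=\nabla^2_t\log q_B(z)-\nabla_t^2\log q_B(z^*).$$
The factor $m=k$ contributes $-t^2/\sigma_k^2$ to both terms, so it cancels. This proves (a).

In case (b), no child $m\ne j$ has a factor that involves $z_j$, so those factors cancel too. If $j$ is not a child of $k$, then $J=0$. If it is, then
$$\log\mathsf n_j(z_j+1-F_j)-\log\mathsf n_j(z_j-F_j)=(F_j-z_j-\tfrac12)/\sigma_j^2,$$
and so $J=-\nabla_t^2F_j/\sigma_j^2$.

By Equation 8, both products in Equation 3 are at least $c^4$ on the window. Since $|x-y|\ge\min(x,y)|\log(x/y)|$, we get $|\Psi|\ge c^4K^{-2}|\nabla^2_tF_j|$ there. Take $c_0=c^8K^{-4}$. ∎

### A.5 Proof of Theorem 3

*Bias.* Fix $(k,j,B)$. Put
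$$\bar\Psi_\ell=\mathbb E\hat\Psi_\ell^{(1)},\qquad \xi^{(a)}_\ell=\hat\Psi_\ell^{(a)}-\bar\Psi_\ell,\qquad \bar T=\frac1L\sum_\ell\|\bar\Psi_\ell\|^2 .$$
By Equation 8 and Taylor's theorem, each density estimate has bias at most $Ch^r$. The groups are independent, so $\sup|\bar\Psi_\ell-\Psi_\ell|\le C'h^r$. Choose $c_1\le1$ so that
$$\sup|\bar\Psi_\ell-\Psi_\ell|\le\sqrt{c_0}\,\delta/4.\tag{9}$$

*Fluctuations.* Changing one subject changes $\hat\Psi^{(a)}_\ell(z,t)$ by at most $Ch^{-4D}/n$. The bounded differences inequality (McDiarmid, 1989) states that a function $f$ of independent variables with differences bounded by $b_i$ satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\sum b_i^2/8}$. So for some $v=C'h^{-8D}/n$,
$$\mathbb Ee^{\lambda\xi_\ell^{(a)}(z,t)}\le e^{\lambda^2v/2},\qquad\mathbb Ee^{\lambda\langle\bar\Psi_\ell,\xi^{(a)}_\ell\rangle}\le e^{\lambda^2v\|\bar\Psi_\ell\|^2/2}.$$
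Decompose
$$T-\bar T=\frac1L\sum_\ell\big\langle\bar\Psi_\ell,\xi_\ell^{(1)}+\xi_\ell^{(2)}\big\rangle+\frac1L\sum_\ell\big\langle\xi^{(1)}_\ell,\xi_\ell^{(2)}\big\rangle .$$
The first average is sub-Gaussian with variance proxy $2v\bar T/L$. With probability at least $1-2e^{-x}$, its absolute value is at most
$$2\sqrt{v\bar Tx/L}\le\bar T/2+2vx/L .$$

For the second average, fix $(z,t)$ and let $|\lambda|v\le1/2$. Conditioning on $\xi_\ell^{(1)}$ gives
$$\mathbb Ee^{\lambda\xi_\ell^{(1)}\xi_\ell^{(2)}}\le\mathbb Ee^{\lambda^2v(\xi_\ell^{(1)})^2/2}\le(1-\lambda^2v^2)^{-1/2}\le e^{\lambda^2v^2}.$$
By Jensen's inequality, the same bound holds for $\langle\xi_\ell^{(1)},\xi^{(2)}_\ell\rangle$. Apply Chernoff's bound across blocks with $|\lambda|=v^{-1}\min(\sqrt{x/L},1/2)$. With probability at least $1-2e^{-x}$, the second average is at most $2v\sqrt{x/L}+4vx/L$ in absolute value.

There are at most $p^D$ triples $(k,j,B)$. Take $x=\log(4p^D/\alpha)$. With probability at least $1-\alpha$, all triples satisfy
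$$|T-\bar T|\le\bar T/2+6v\big(\sqrt{x/L}+x/L\big).$$
Here $v$ is a constant multiple of $\delta^{-8D/r}/n=\delta^{-\varepsilon}/n$. So Equation 4, with $C$ large, makes the last term at most $c_0\delta^2/16$.

By Equation 9, $\bar T\le c_0\delta^2/16$ if all $\Psi_\ell$ vanish, and $\bar T\ge9c_0\delta^2/16$ if $L^{-1}\sum\|\Psi_\ell\|^2\ge c_0\delta^2$. Consequently,
$$\Psi_\ell\equiv0\ \text{ for all }\ell\ \Rightarrow\ T\le\tfrac5{32}c_0\delta^2,\qquad\frac1L\sum_\ell\|\Psi_\ell\|^2\ge c_0\delta^2\ \Rightarrow\ T\ge\tfrac7{32}c_0\delta^2.\tag{10}$$
The threshold $\frac6{32}c_0\delta^2$ lies strictly between these values.

*Correctness.* Assume Equation 10, and suppose that the current set $W$ is ancestral. Let $N(k)$ be the Markov blanket of $k$ in the subgraph induced by $W$, so that $|N(k)|\le d$.

If $k$ is a sink of $W$, take $A=N(k)$. By Lemma 2(a), $k$ acts on no node.

If $k$ is not a sink, let $j$ be its last child in $W$ in a topological ordering. Then $j$ is not a parent of another child of $k$ in $W$. For any $A$, take $A'=N(k)$. By Lemma 2(b) and Assumption 4, $k$ acts on $j$. Step 1 therefore selects a sink $s$.

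A sink is a parent of no node in $W$, so Lemma 2(b) applies to every pair $(k,s)$. If $k\to s$ is an edge, the choice $A'=N(k)$ shows that $k$ acts on $s$. If it is not, the choice $A=N(k)$ shows that $k$ does not act on $s$. Step 2 thus finds exactly the parents of $s$.

Deleting a sink leaves $W$ ancestral, and induction completes the proof. ∎

### A.6 Proof of Theorem 4

We have $\|X_j\|^2=\sum_\ell\lambda_\ell Z_{j\ell}^2$, and each moment of $Z_{j\ell}$ is bounded uniformly in $j$ and $\ell$. By Minkowski's inequality, each moment of $\|X_j\|$ is bounded uniformly in $j$ and $p$. Hence $\max_{i,j}\|X_{ij}\|\le p^{b/24}$ with probability tending to one.

The operator $\hat{\mathcal H}$ is unbiased. Its summands are independent for two nodes with no common ancestor. So $\mathbb E\|\hat{\mathcal H}-\mathcal H\|^2_{\rm HS}=O(p^{-b})$, and $\|\hat{\mathcal H}-\mathcal H\|\le p^{-b/3}$ with probability tending to one.

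We use the standard perturbation bounds (Bosq, 2000, Lemmas 4.2 and 4.3). Each eigenvalue moves by at most $\|\hat{\mathcal H}-\mathcal H\|$. Up to sign, each eigenfunction moves by at most $2\sqrt2\,\|\hat{\mathcal H}-\mathcal H\|$ divided by the smaller adjacent gap.

Since $\lambda_\ell\ge L^{-\eta}$ for $\ell\le L$, there are signs $\zeta_\ell$ such that, with probability tending to one,
$$\max_{i,j,\,\ell\le L}\Big|\hat\lambda_\ell^{-1/2}\langle X_{ij},\hat\phi_\ell\rangle-\zeta_\ell Z_{ij\ell}\Big|=O\big(L^{3\eta/2}p^{b/24-b/3}\big)=o(1).$$

The random signing makes $(\zeta_\ell)$ independent of the data. Given $(\zeta_\ell)$, the scores $\zeta_\ell Z_{ij\ell}$ follow a model on the same graph that satisfies Assumptions 3 and 4. Indeed, the map $F\mapsto-F(-\,\cdot)$ preserves the derivative bounds and each $\delta_{kj\ell}$.

As $L/\log p\to\infty$, Equation 4 eventually holds with $n=8$ and $\alpha=1/p$. So Equation 10 holds for these scores with probability tending to one.

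The bandwidth is fixed and the kernel is bounded and Lipschitz. Each $T$ is therefore Lipschitz in the maximum norm of the scores, with a constant free of $p$ and $L$. Using the estimated scores changes every $T$ by $o(1)$, uniformly. This is eventually smaller than the margin $c_0\delta^2/32$ in Equation 10, so the correctness argument of Appendix A.5 applies. ∎

### A.7 Proofs of Theorem 5 and Corollary 1

We use the classical random-sign construction (Ingster & Suslina, 2003). Take $s_\ell=1/\ell$, unit noise variances, and a single edge $k\to j$ with
$$F_{j\ell}(z)=\zeta_\ell\,a_\ell\sin z_k,\qquad0\le a_\ell\le1 .$$
All other mechanisms are zero, and the $\zeta_\ell$ are independent uniform signs. Assumption 3 holds for every choice of signs. Also $\delta_{kj\ell}=c_Ra_\ell$ for a constant $c_R>0$ that depends only on $R$.

Let $\mathbb M_\ell$ be the law of block $\ell$ of all $n$ subjects, averaged over $\zeta_\ell$. Let $\mathbb G$ be the standard Gaussian law on $\mathbb R^{np}$. Integrating the squared likelihood ratio over the scores of node $j$ gives
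$$1+\chi^2(\mathbb M_\ell\,\|\,\mathbb G)=\mathbb E_{\mathbb G}\cosh\Big(a_\ell^2\sum_{i\le n}\sin^2Z_{ik\ell}\Big)\le\cosh(na_\ell^2).\tag{11}$$

*Theorem 5.* Take $c=\min(1,c_R,c_R^2/20)$. Let $a_\ell=a=\delta/c_R$ for $\ell\le L$, and $a_\ell=0$ afterwards. With $y=\log p/L$, the hypothesis gives $na^2\le(\sqrt y+y)/20$.

By Equation 11, the Kullback–Leibler divergence of the data from the edgeless model is at most
$$L\log\cosh(na^2)\le L\min\big(na^2,\ n^2a^4/2\big)\le\tfrac1{10}\log p .$$
The last step uses the first entry of the minimum when $y\ge1$, and the second when $y<1$.

Choose the edge uniformly among the $p(p-1)\ge6$ possibilities. The mutual information between the edge and the data is at most $\frac1{10}\log p$. By Fano's inequality, the average error probability is at least
$$1-\frac1{10}-\frac{\log2}{\log6}>\frac12 .$$
Some choice of edge and signs has at least this error. ∎

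*Corollary 1(a).* Choose $\gamma'>\gamma$ with $\gamma'(2+\varepsilon)<1/2$. Run the procedure on the first $L$ blocks with $\delta=L^{-\gamma'}$. For large $L$, Assumption 4 holds, and so does Equation 4 with $n=8$ and $\alpha=L^{-2}$. By Theorem 3 and the Borel–Cantelli lemma, the output almost surely equals $\mathcal G_0$ for all large $L$. Its limit is the required estimator.

*Corollary 1(b).* Take $a_\ell=\ell^{-\gamma}$. Every choice of signs gives a model of the stated class. Since $\gamma>1/4$, Equation 11 gives $\sum_\ell\chi^2(\mathbb M_\ell\|\mathbb G)<\infty$ for each fixed $n$.

The theorem of Kakutani (1948) states that two product measures with equivalent factors are equivalent if the squared Hellinger distances between their factors are summable. These distances are bounded by the $\chi^2$ divergences. So the sign mixtures for $1\to2$ and for $2\to1$ are both equivalent to the edgeless model, and hence to each other.

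An estimator that is almost surely correct in every model would make these two mixtures mutually singular, which is a contradiction. ∎
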